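# SUBLINEAR GLOBAL COSTS IN RANDOM VARIATE GENERATION: A DISTRIBUTION-FREE CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

We want $n$ iid variates from a law proportional to $\psi\,d\mu$, possibly mixed with a known component. The probability measure $\mu$ is known and the total mass is bounded below. The function $\psi$ is a black box from a known class of $[0,1]$-valued functions, and can be evaluated on a set that carries $\mu$. The global cost is the expected number of evaluations, in the worst case over $\psi$ and the known ingredients. For an arbitrary class, we show that this cost is $o(n)$ if and only if a combinatorial sequence $\varepsilon_k$, the bump heights, tends to zero. A single squeeze method then works, and no generator, even an approximate one, halves its exponent. Suppose that $\varepsilon_k\asymp k^{-\alpha}$. For the members of a norm ball that are nonnegative on the carrying set, the optimal cost is of exact order $n^{1/(1+\alpha)}$. For a translated ball bounded away from zero, with $\alpha>(1+\sqrt5)/2$, a randomly evaluated Nyquist series beats rejection. The exponent then lies between $1/(2\alpha+1)$ and $1/(2\alpha+1-1/(\alpha-1))$, and a correction of order $1/\alpha$ in the denominator is sometimes necessary.

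## 1. Sublinear global cost.

Devroye (1989) showed that $n$ exact variates can cost far fewer than $n$ evaluations of the density. He treated three classes: Lipschitz densities, monotone densities, and densities with bounded spectrum. In the first, the value at a point is inferred from nearby values. In the others, distant values help as well. The examples leave three questions open. Which classes allow a sublinear cost? Can some other method succeed where squeezing the density between two curves fails? Is distant information as useful as local information?

We study these questions for arbitrary classes. The rejection method writes a density as a known dominating curve times an expensive factor $\psi$. We put the assumptions on $\psi$ and ask for a cost bound that holds whatever the known factor is. The governing quantity is $\varepsilon_k$, the largest height of $k$ bumps at $k$ points, each bump being invisible at the other $k-1$ points. In the model of §2 we prove the following.

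A. The cost is sublinear if and only if $\varepsilon_k\to0$. If any generator, exact or approximate, has cost $O(n^\gamma)$ with $0<\gamma<1$, then one universal squeeze method has cost $O(n^{2\gamma/(1+\gamma)})$ (§§3–4).

B. For classes defined by a norm bound, in which the density may vanish, that method is optimal up to a logarithmic factor. The factor disappears when $\varepsilon_k$ decreases like a power (§5).

C. For every translated norm ball bounded away from zero with $\varepsilon_k\asymp k^{-\alpha}$ and $\alpha>(1+\sqrt5)/2$, rejection is not optimal. We construct an analog of Nyquist's series and an exact generator that computes few of its terms (§6).

D. Two such balls can have bump heights of the same order and different exponents. Distant information can be worth strictly less than local information (§7).

The earlier work that we know concerns particular classes. Adaptive rejection is due to Gilks and Wild (1992). Erraqabi et al. (2016) and Achddou et al. (2019) analyze it for Hölder densities, the latter with a lower bound for rejection methods. Chewi et al. (2021) treat shape-constrained discrete laws, and Holzmüller and Bach (2023) treat smooth log-densities. Zhang (2026) finds the optimal cost for weights in known intervals when every returned item has to be evaluated.

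Our $\varepsilon_k$ is a real-valued form of the star number of Hanneke and Yang (2015); Foster et al. (2020) use a related scale-sensitive form. The counting argument of §3 is that of Gärtner and Welzl (2001) and Kane et al. (2017). Lemma 2 is a distributional version of the block sensitivity bound of Nisan (1991).

## 2. The model.

Let $\Psi$ be a class of functions from a space $\mathcal X$ to $[0,1]$, and fix $a\in(0,1/2]$. A *base* consists of a set $D\subseteq\mathcal X$, a probability measure $\mu$ on $D$, and a weight $w\in[0,1]$. The target is

$$P_\psi=\frac{w\delta_*+\psi\mu}{Z},\qquad Z=w+\int\psi\,d\mu,$$

and we are promised that $Z\ge a$. The extra point $*$ stands for a known mixture component. The classical situation $f\le g/a$ is the case $d\mu=g\,dx$, $\psi=af/g$, $w=0$. We call $\Psi$ *positive* if all its members are at least $a$ everywhere. For positive classes, all our lower bounds use $w=0$.

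A generator knows $\Psi$, the base and $n$. It may evaluate $\psi$ at adaptively chosen points of $D$. All other computation and randomness is free. Generators, envelopes and selections are assumed measurable. Put

$$C(n)=\sup_{\text{bases}}\ \inf_{\text{generators}}\ \sup_{\psi}\ E(\text{number of evaluations}),$$

where the output must have law $P_\psi^{\,n}$ for every $\psi\in\Psi$ with $Z\ge a$. Let $\tilde C(n)\le C(n)$ be the same quantity when the output need only be within total variation distance $1/4$ of $P_\psi^{\,n}$. The letters $c$ and $A$ denote positive constants that depend only on $a$ and may change from line to line.

For $\psi\in\Psi$ and a finite table $S\subseteq\mathcal X$, the *band* at $x$ is the smallest closed interval containing

$$\{\chi(x):\ \chi\in\Psi,\ \chi=\psi\text{ on }S\}.$$

Write $G(x\mid\psi,S)$ for its length. The *bump heights* are $\varepsilon_0=1$ and

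$$\varepsilon_k=\sup_{\psi\in\Psi}\ \sup_{x_1,\dots,x_k}\ \min_{i}\ G\big(x_i\mid\psi,\{x_j:j\ne i\}\big),\qquad k\ge1.$$

The sequence is nonincreasing. A list with a repeated point contributes zero. Finally, set

$$R(t)=\min_{k\ge0}\,(k+t\varepsilon_k),\qquad R^*(t)=\sum_{j\ge0}R(4^{-j}t).$$

The function $R$ is concave and nondecreasing, and $R(t)\le t$. Hence $R^*(n)\le(1+\log_4n)R(n)+4/3$. If $\varepsilon_k\to0$, then $R(t)=o(t)$, and $R^*(n)=o(n)$ by dominated convergence. If $\varepsilon_k=O(k^{-\alpha})$ with $\alpha>0$, then $R^*(n)=O(n^{1/(1+\alpha)})$.

## 3. A universal squeeze method.

A proposal is $*$ with probability $1/2$, and is drawn from $\mu$ otherwise. We accept $*$ with probability $w$ and a point $x$ with probability $\psi(x)$. Proposals are processed in independent batches of size $n$, and the first $n$ accepted ones are returned in their original order. The proposals $X_1,\dots,X_N$ of a batch that lie in $D$ are decided as follows.

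**The universal squeeze method.**

```
Generate iid uniform [0,1] variates U_1,...,U_N. All indices are active.
WHILE m > 0 indices are active DO
    Find k with k + m·ε_k = R(m).
    IF k = 0 or m ≤ 4k
      THEN evaluate ψ at all active X_i and decide them all.
      ELSE evaluate ψ at 4k active indices picked at random (the table).
           FOR each active i whose band [L,H] has H − L ≤ ε_k DO
               CASE
                 U_i ≤ L:   accept X_i
                 U_i > H:   reject X_i
                 otherwise: evaluate ψ(X_i), accept if U_i ≤ ψ(X_i)
    Decided indices become inactive.
```

Each round computes bands from its own table only.

LEMMA 1. *Let $k\ge1$ and $\psi\in\Psi$. From a list of $m>4k$ points, pick $4k$ entries uniformly without replacement as a table. The expected number of entries whose band is longer than $\varepsilon_k$ is at most $m/4$.*

PROOF OF LEMMA 1. Take any $4k+1$ entries, and call one of them exposed if its band, given the other $4k$, is longer than $\varepsilon_k$. Removing table entries can only widen bands, so $k$ exposed entries would contradict the definition of $\varepsilon_k$. By exchangeability, a random entry outside a random table is therefore exposed with probability at most $(k-1)/(4k+1)<1/4$. Entries in the table have bands of length zero. ■

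THEOREM 1. *For every class and every base, the universal squeeze method is exact, and its expected cost is at most $4(1+2/a)R^*(n)$.*

PROOF OF THEOREM 1. The point $X_i$ is accepted precisely when $U_i\le\psi(X_i)$, so the method is exact. The tables and the active sets do not depend on the $U_i$. A round with $m$ active indices thus costs on average at most $4k+m\varepsilon_k\le4R(m)$ in the second branch. It costs at most $m\le4R(m)$ in the first.

Let $m_j$ be the number of active indices after $j$ rounds. Lemma 1 gives $Em_j\le4^{-j}n$. By Jensen's inequality, the expected cost of a batch is at most $4\sum_jER(m_j)\le4R^*(n)$. A proposal is accepted with probability $Z/2\ge a/2$, so the expected number of batches is at most $1+2/a$. Wald's equation completes the proof. ■

## 4. Lower bounds and the characterization.

LEMMA 2. *Fix a base and disjoint sets $A_1,\dots,A_k\subseteq D$. Let $\psi,\psi_1,\dots,\psi_k\in\Psi$ satisfy the promise $Z\ge a$, with $\psi_i=\psi$ on $D\setminus A_i$. A generator with total variation error at most $e$ has expected cost at $\psi$ at least*

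$$\sum_{i=1}^k\big(\mathrm{TV}(P_\psi^{\,n},P_{\psi_i}^{\,n})-2e\big).$$

PROOF OF LEMMA 2. Run the generator on $\psi$ and on $\psi_i$ with the same randomness. The outputs coincide unless the run on $\psi$ evaluates a point of $A_i$. That event therefore has probability at least the $i$th term. Sum over $i$. ■

THEOREM 2. *For every class and every $n\ge2$,*

$$C(n)\ge c\max_{2\le k\le n}\min\big(k,\ \varepsilon_k\sqrt{nk}\big).$$

*Furthermore, $\tilde C(n)\ge k/4$ whenever $k\ge2$ and $n\varepsilon_k^2\ge Ak$.*

PROOF OF THEOREM 2. Let $t=\varepsilon_k/3$, which we may assume positive. There are distinct points $x_1,\dots,x_k$ and functions $\psi,\psi_1,\dots,\psi_k\in\Psi$ with $\psi_i(x_j)=\psi(x_j)$ for $j\ne i$ and $|\psi_i(x_i)-\psi(x_i)|>t$. Let $\mu$ be uniform on $D=\{x_1,\dots,x_k\}$, and let $A_i=\{x_i\}$. Take $w=0$ if the class is positive, and $w=1$ otherwise.

Under $P_\psi$ and $P_{\psi_i}$, the set $A_i$ has probabilities $p=y/(y+B)$ and $p'=y'/(y'+B)$. Here $y,y'\in[0,1]$, $|y-y'|>t$, and $B=kw+\sum_{j\ne i}\psi(x_j)\ge ak/2$. Both denominators lie in $[ak,2k]$. Thus

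$$p,\,p'\le\frac1{ak},\qquad \Delta:=|p-p'|\ge\frac{at}{8k}.$$

It suffices to bound from below the distance $T$ between the binomial laws with parameters $(n,p)$ and $(n,p')$. Chebyshev's inequality, with the threshold halfway between the means, gives

$$T\ge1-\frac{512\,k}{a^3nt^2}.$$

This is at least $3/4$ when $n\varepsilon_k^2\ge Ak$. Lemma 2 then yields the second assertion.

For the first, let $k\le n$ and put

$$\theta=\frac a{10}\min\Big(\sqrt{k/n},\ \frac1{n\Delta}\Big),\qquad F(s)=n\log\big(1+s(e^{\mathrm i\theta}-1)\big).$$

The two characteristic functions at $\theta$ are $e^{F(p)}$ and $e^{F(p')}$, and $|e^{F(p)}|^2\ge1-np\theta^2\ge1/2$. Since $\theta\le1/20$, we have $|F'(s)-\mathrm in\theta|\le n\theta/2$ on $[0,1]$. Consequently $n\theta\Delta/2\le|F(p)-F(p')|\le1/2$. Using $|e^z-1|\ge|z|/2$ for $|z|\le1/2$, we obtain

$$2T\ge|e^{F(p)}-e^{F(p')}|\ge\frac{n\theta\Delta}{4\sqrt2}\ge c\min\big(1,\ \varepsilon_k\sqrt{n/k}\big).$$

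Apply Lemma 2 with $e=0$. ■

THEOREM 3. *For every class $\Psi$, the following are equivalent:*

(i) $\varepsilon_k\to0$;

(ii) *the universal squeeze method has cost $o(n)$, uniformly over $\psi$ and the base;*

(iii) $C(n)=o(n)$;

(iv) $\liminf\tilde C(n)/n=0$.

*If $\tilde C(n)=O(n^\gamma)$ with $0<\gamma<1$, then the universal squeeze method has cost $O(n^{2\gamma/(1+\gamma)})$.*

PROOF OF THEOREM 3. Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii)⇒(iv) is immediate. If $\varepsilon_k\ge\varepsilon>0$ for all $k$, Theorem 2 with $k=\lfloor n\varepsilon^2/A\rfloor$ shows that (iv) fails.

For the last assertion, let $k$ be large, and take $n$ to be the integer part of a small multiple of $k^{1/\gamma}$, so that $\tilde C(n)<k/4$. Theorem 2 forces $\varepsilon_k^2<Ak/n$. Hence $\varepsilon_k=O(k^{-\alpha})$ with $\alpha=(1-\gamma)/(2\gamma)$. Now use Theorem 1 and $1/(1+\alpha)=2\gamma/(1+\gamma)$. ■

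Discrete bases are not essential. Suppose that $\mathcal X\subseteq\mathbb R^d$ and that $\Psi$ is countable, as it is when every black box is a finite program. For each tuple $\psi,\psi_1,\dots,\psi_k$, signs $s_i$ and rational $t>0$, form the disjoint sets

$$A_i=\{x:\ s_i(\psi_i(x)-\psi(x))>t,\ \ \psi_j(x)=\psi(x)\text{ for all }j\ne i\}.$$

Delete from $\mathcal X$ those of these countably many sets that are Lebesgue null, and compute $\varepsilon_k$ on what remains. Each $x_i$ in the proof of Theorem 2 now lies in a set $A_i$ of positive measure. Let $D=\bigcup A_i$, and let $\mu$ have a density and give mass $1/k$ to each $A_i$. The proof goes through with averages over $A_i$ in place of values at $x_i$. So, for countable classes, Theorems 1–3 hold with these $\varepsilon_k$ when $\mu$ is required to have a density.

## 5. Norm balls: the squeeze method is optimal.

A *ball* is a convex set $K=-K$ of functions bounded by $1/2$ in absolute value. Its bump heights are defined by the formula of §2. In this section, the functions competing on a base with carrying set $D$ are the members of $K$ that are nonnegative on $D$.

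THEOREM 4. *For every ball, with this convention,*

$$\frac{R(n)-2}{16}\le C(n)\le4\Big(1+\frac2a\Big)R^*(n).$$

*In particular, $\varepsilon_k\asymp k^{-\alpha}$ with $\alpha>0$ implies $C(n)\asymp n^{1/(1+\alpha)}$.*

PROOF OF THEOREM 4. Passing to a subclass or a subdomain cannot increase bump heights, so Theorem 1 gives the upper bound.

Let $k\ge1$ and $0<t<\varepsilon_k$. There are points $x_1,\dots,x_k$ such that, for each $i$, two members of $K$ agree at all $x_j$ with $j\ne i$ and differ by more than $t$ at $x_i$. Half their difference, with the proper sign, is a function $h_i\in K$ with $h_i(x_j)=0$ for $j\ne i$ and $h_i(x_i)>t/2$.

Let $D$ consist of these points, with $\mu$ uniform and $w=1$. The point $x_i$ has probability zero under $P_0$ and at least $t/(4k)$ under $P_{h_i}$. By Lemma 2,

$$C(n)\ge k\Big(1-\Big(1-\frac t{4k}\Big)^n\Big)\ge\frac18\min(k,nt).$$

Now let $k\ge1$ be the least integer with $n\varepsilon_k\le k$. Then $R(n)\le2k$ and $n\varepsilon_{k-1}\ge k-1$. Therefore

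$$R(n)\le2+2\sup_{j\ge1}\min(j,n\varepsilon_j),\tag{1}$$

and the lower bound follows. ■

A similar bound applies to rejection itself, in every class. Suppose that a method decides whether $U_i\le\psi(X_i)$ for $n$ independent pairs drawn from $\mu\times\text{uniform}[0,1]$. On the base used in Theorem 2, it must evaluate $x_i$ whenever one of the pairs falls between the graphs of $\psi$ and $\psi_i$. This has probability at least $\frac12\min(1,n\varepsilon_k/(3k))$. By (1), such a method costs at least $(R(n)-2)/12$ in the worst case.

## 6. Positive balls: a generator that beats rejection.

A *positive ball* is a class $\Psi=\psi_0+K$, where $K$ is a ball and all members of $\Psi$ take values in $[a,1]$. It has the same bump heights as $K$. The lower bound at the end of §5 arises because the $U_i$ are fixed in advance. We only need independent coins with the right biases, and we will obtain them from the signs of a normal vector.

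Fix the proposals $X_1,\dots,X_N\in D$ of a batch, $1\le N\le n$, and regard functions as vectors in $\mathbb R^N$. Write $\psi=\psi_0+h$, let $|\cdot|$ be the Euclidean norm, and put $\Lambda=1+\log_2n$.

### 6.1. *A Nyquist series for an arbitrary ball.*

LEMMA 3. *For each $k\ge1$ there is a linear map $I_k$ on $\mathbb R^N$ that reads at most $4k\Lambda$ coordinates and satisfies $\|h-I_kh\|_\infty\le\varepsilon_k$ for all $h\in K$. For $k\ge N$ we take the identity.*

PROOF OF LEMMA 3. Apply Lemma 1 at $\psi_0$. Some table of $4k$ entries leaves at most a quarter of the entries with bands longer than $\varepsilon_k$. Repeat on those entries, and take them all once at most $4k$ remain. There are at most $\Lambda$ rounds. If $S$ is the union of the tables, then $\|h\|_\infty\le\varepsilon_k$ for every $h\in K$ that vanishes on $S$.

The rest is Smolyak's argument (see Bakhvalov 1971). Norm the span of $K$ by the gauge of $K$. On the subspace of vectors vanishing on $S$, the functional $h\mapsto h_i$ has norm at most $\varepsilon_k$. By the Hahn–Banach theorem it has an extension $L_i$ of the same norm. The functional $h_i-L_i(h)$ vanishes on that subspace, so it is a linear combination of the $h_j$, $j\in S$. Call this combination $(I_kh)_i$. ■

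The coefficients of $I_k$ may be huge. We control them by weighted least squares on a sparse set of nodes, a device from sampling recovery (see e.g. Temlyakov 2021). We use the following case of the theorem of Batson, Spielman and Srivastava (2012). *For every subspace $V\subseteq\mathbb R^N$ there are a set $J$ of at most $4\dim V$ coordinates and weights $\lambda_j>0$ such that*

$$|y|^2\le\sum_{j\in J}\lambda_jy_j^2\le9|y|^2\qquad(y\in V).$$

Fix integers $1\le Q\le M\le n$. Let $V$ be spanned by the constant vector and the ranges of $I_Q$ and $I_M$. Then

$$|J|\le36M\Lambda,\qquad\sum_{j\in J}\lambda_j\le9N.\tag{2}$$

Let $\Pi y$ be the element of $V$ closest to $y$ in the weighted seminorm. The map $\Pi$ is linear, reads only the coordinates in $J$, and fixes $V$. Being an orthogonal projection for that seminorm, it satisfies

$$|\Pi y|^2\le\sum_{j\in J}\lambda_jy_j^2\le9N\|y\|_\infty^2.\tag{3}$$

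Put $r=h-I_Qh$, so that $\|r\|_\infty\le\varepsilon_Q$. Since $I_Mh-I_Qh\in V$, telescoping gives the series

$$r=\Pi r+\sum_{m}u_m,\qquad u_m=(\mathrm{Id}-\Pi)(I_{2m}-I_m)h,\tag{4}$$

where $m$ runs through the numbers $M,2M,4M,\dots$ below $N$. There are at most $\Lambda$ terms $u_m$. Each can be computed with at most $12m\Lambda$ evaluations and lies in a known subspace of dimension at most $12m\Lambda$. By (3), $|u_m|\le8\varepsilon_m\sqrt N$.

### 6.2. *Normal vectors with an expensive mean.*

The next lemma is the classical mixture method, applied to a common minorant.

LEMMA 4. *Suppose that $u$ lies in a known subspace $H$ of dimension at most $m$, $m\ge1$, and that $|u|\le\rho$ with $\rho$ known. A normal vector with mean $u$ and covariance $s^2\mathrm{Id}$ can be generated exactly by a method that computes $u$ with probability at most $2\rho\sqrt m/s$.*

PROOF OF LEMMA 4. We may assume $s=1$ and $2\rho\sqrt m<1$. Let $\varphi$ be the standard normal density, and let $z_H$ be the projection of $z$ on $H$. Then

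$$\varphi(z-u)\ge g(z):=\varphi(z)\exp\big(-\rho|z_H|-\rho^2/2\big).$$

Also, $1-\int g\le\rho\sqrt m+\rho^2/2\le2\rho\sqrt m$. With probability $\int g$, return a variate with density proportional to $g$, which does not involve $u$. Otherwise compute $u$ and use the density proportional to $\varphi(z-u)-g(z)$. ■

### 6.3. *From normal vectors to coins.*

Put $\sigma=a/\sqrt{2\pi}$.

LEMMA 5. *Suppose that $\psi\in[a,1]^N$, that $\psi-r$ is known, and that $\|r\|_\infty\le\varepsilon$ with $\varepsilon$ known. Given a normal vector $Y$ with mean $r$ and covariance $\sigma^2\mathrm{Id}$, we can generate independent coins with success probabilities exactly $\psi_i/2$, using on average at most $AN\varepsilon^3$ evaluations.*

PROOF OF LEMMA 5. If $\varepsilon>a/2$, evaluate every coordinate. Otherwise the known number

$$\frac{\psi_i-r_i}2+\frac a4\,\mathrm{sign}(Y_i)$$

lies in $[0,1]$. Let $\pi_i$ be its expected value. Taylor's formula for the normal distribution function gives $|E\,\mathrm{sign}(Y_i)-2r_i/a|\le A|r_i|^3$. Hence $|\pi_i-\psi_i/2|\le A_1\varepsilon^3$, where $A_1$ depends only on $a$.

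Let $p=\min(1,2A_1\varepsilon^3/a)$, and treat the indices independently. With probability $1-p$, toss a coin whose bias is the known number above. With probability $p$, evaluate $\psi_i$, which also reveals $r_i$ and $\pi_i$, and toss a coin with bias

$$\frac{\psi_i}2+\frac{1-p}p\Big(\frac{\psi_i}2-\pi_i\Big).$$

The second term is at most $a/2$ in absolute value, so this bias lies in $[0,1]$. The overall success probability is $\psi_i/2$. The coins are independent because the $Y_i$ are. ■

### 6.4. *The generator.*

**The normal series method, for one batch.**

```
[SET-UP]
Compute I_Q h. From now on, a coordinate of r costs one evaluation.
[GENERATOR]
FOR j in J DO
    generate W_j, normal with mean r_j, variance σ²/(2λ_j), by Lemma 4.
FOR each term u_m of (4) DO
    generate Y_m, normal with mean u_m, covariance σ²/(2Λ)·Id, by Lemma 4.
Y ← ΠW + Σ Y_m + a centered normal vector that raises the
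    total covariance to σ²·Id.
Turn Y into coins by Lemma 5. Accept the X_i whose coins succeed.
```

All the variates generated here are independent. Proposals equal to $*$ are now accepted with probability $w/2$.

### 6.5. *Analysis of performance.*

THEOREM 5. *For every positive ball and all integers $1\le Q\le M\le n$, the normal series method is exact, and*

$$C(n)\le A\Lambda^2\Big(Q+n\varepsilon_Q^3+\varepsilon_Q\sqrt{nM}+\sqrt n\sum_{\substack{m=M,2M,4M,\dots\\ m<n}}m^{3/2}\varepsilon_m\Big).$$

*If $\varepsilon_k\asymp k^{-\alpha}$ with $\alpha>(1+\sqrt5)/2$, then $C(n)=\Omega(n^{1/(2\alpha+1)})$ and*

$$C(n)=O(n^\gamma\log^2n),\qquad\frac1\gamma=2\alpha+1-\frac1{\alpha-1}.$$

*This $\gamma$ is strictly smaller than the exponent $1/(1+\alpha)$ of rejection.*

PROOF OF THEOREM 5. By the first inequality of (3), the covariance of $\Pi W$ is at most $(\sigma^2/2)\mathrm{Id}$. The same holds for the sum of the $Y_m$. Both covariances are known, so the completing vector can be generated. By (4), $Y$ has mean $r$. Given the proposals, the coins are therefore independent with biases $\psi(X_i)/2$, and the accepted proposals are iid with law $P_\psi$. The expected number of batches is at most $1+4/a$.

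In a batch, the set-up costs at most $4Q\Lambda$, and Lemma 5 costs at most $An\varepsilon_Q^3$. By Lemma 4, the Cauchy–Schwarz inequality and (2), the $W_j$ cost on average at most

$$A\varepsilon_Q\sum_{j\in J}\sqrt{\lambda_j}\le A\varepsilon_Q\sqrt{nM\Lambda}.$$

The term $u_m$ is computed with probability at most $A\varepsilon_m\sqrt{nm}\,\Lambda$, and then costs at most $12m\Lambda$. Adding up and applying Wald's equation proves the first bound.

Now let $\varepsilon_k\asymp k^{-\alpha}$, and put $\kappa=2\alpha^2-\alpha-2$, so that $\gamma=(\alpha-1)/\kappa$. The hypothesis on $\alpha$ says that $\alpha(\alpha-1)>1$. This gives both $\alpha<\kappa$ and $\gamma<1/(1+\alpha)$. Take $Q=\lceil n^\gamma\rceil$ and $M=\lceil n^{\alpha/\kappa}\rceil$.

As $\alpha>3/2$, the last term of the bound is $O(\sqrt n\,M^{3/2-\alpha})=O(n^\gamma)$. The third term is $O(Q^{-\alpha}\sqrt{nM})=O(n^\gamma)$. So is the second, because $(3\alpha+1)\gamma\ge1$. The lower bound is Theorem 2 with $k=\lceil n^{1/(2\alpha+1)}\rceil$. ■

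For $\alpha=3$, for instance, rejection has exponent $1/4$, while the optimal exponent of every positive ball lies between $1/7$ and $2/13$.

## 7. Local and distant information.

The gap in Theorem 5 cannot be closed by any bound that depends only on the order of the bump heights.

THEOREM 6. *For every $\alpha>0$ there are two positive balls with $\varepsilon_k\asymp k^{-\alpha}$ and the following costs.*

(i) *For the first, $C(n)\asymp n^{\max(1-\alpha,\,1/(2\alpha+1))}$, up to a factor $\sqrt{\log n}$ when $\alpha=1/2$. This is the order of the lower bound of Theorem 2.*

(ii) *For the second, $C(n)=\Omega(n^\gamma/\log^3n)$, where $1/\gamma=2\alpha+1-\min(\alpha,1/(2\alpha))$.*

PROOF OF THEOREM 6(i). Take all functions on $\{1,2,\dots\}$ with $|\psi(i)-3/4|\le i^{-\alpha}/4$. Then $\varepsilon_k=k^{-\alpha}/2$. Put $Q=\lceil n^{1/(2\alpha+1)}\rceil$, and let $n_i$ proposals of a batch equal $i$. Evaluate $\psi$ at the proposed points $i\le Q$ and set $r=0$ there. Elsewhere set $r=\psi-3/4$.

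For each proposed $i>Q$, the $n_i$ corresponding coordinates of $r$ form a vector of norm at most $i^{-\alpha}\sqrt{n_i}$ on a known line. Apply Lemma 4 to each such block, and then Lemma 5. At most $n$ of the $n_i$ are nonzero, so the cost is at most a constant times

$$Q+nQ^{-3\alpha}+\sum_{i>Q}i^{-\alpha}\sqrt{n_i}\le2Q+\sqrt n\Big(\sum_{i=Q+1}^{Q+n}i^{-2\alpha}\Big)^{1/2}.$$

This has the stated order. Theorem 2, with $k=Q$ and with $k=n$, gives the lower bound. ■

In the second ball, a small signal is hidden under a large mask. The mask has low dimension, but a few evaluations cannot tell it from independent noise.

PROOF OF THEOREM 6(ii).

*The class.* Let $\beta=1+\min(\alpha,1/(2\alpha))$. For each large power of two $d$, put

$$M=\lceil d^\beta\rceil,\qquad\delta=\frac{d^{-\alpha}}8,\qquad\eta=\frac{M^{-\alpha}}{8\sqrt d},\qquad q=\Big\lfloor\frac{c_0d}{\log M}\Big\rfloor.$$

For a suitable absolute constant $c_0\in(0,1]$, there are unit vectors $g_1,\dots,g_M\in\mathbb R^d$ such that the Gram matrix of any $q$ or fewer of them has all eigenvalues at least $1/2$. This is the restricted isometry property of random sign matrices (Baraniuk et al. 2008). Let $U=\{(\langle g_i,\xi\rangle)_{i\le M}:\xi\in\mathbb R^d\}$.

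On the block $\{1,\dots,M\}\times\{+,-\}$, allow the functions

$$\psi(i,\pm)=\tfrac34\pm h_i,\qquad h=u+v,\quad u\in U,\quad\|u\|_\infty\le\delta,\quad\|v\|_\infty\le\eta.$$

The domain is the disjoint union of all these blocks and of the domain of part (i). The restrictions to the different pieces are chosen independently. This defines a positive ball, and the last piece ensures $\varepsilon_k\ge k^{-\alpha}/2$.

*Bump heights.* Suppose that each of $k'$ points of a block has a band longer than $t>0$ given the others. Their indices $i$ are distinct, so $k'\le M$. Moreover, $k'=0$ if $t\ge4\delta$.

Assume $t\ge M^{-\alpha}=8\eta\sqrt d$. Taking differences, we find for each point a vector of $U$ that exceeds $t-2\eta$ there and is at most $2\eta$ in absolute value at the other points. After scaling, these vectors form a $k'\times k'$ matrix of rank at most $d$, with unit diagonal and other entries bounded by $1/(2\sqrt d)$. The squared trace of a matrix is at most its rank times the sum of its squared entries (see Alon 2009 for this device). Hence $k'^2\le dk'+k'^2/4$, so $k'\le2d$.

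The total number of such points in all blocks is thus at most the sum of $2d$ over blocks with $4\delta>t$, plus the sum of $M$ over blocks with $M^{-\alpha}>t$. Both sums are $O(t^{-1/\alpha})$, and so is the contribution of the last piece. Therefore $\varepsilon_k\asymp k^{-\alpha}$.

*The base.* Let $D$ be one block, with $\mu$ uniform and $w=0$. Put $n=\lceil d^{2\alpha+2-\beta}\log^2d\rceil$. As $d\to\infty$,

$$n/M\to\infty,\qquad\delta\sqrt{n/M}\to0,\qquad\eta\sqrt{nM}\to\infty,\qquad\delta\sqrt{nM}\asymp d\log d.\tag{5}$$

Suppose that an exact generator costs at most $q/8$ for all $\psi$. Calling it on average at most twice, we get an exact generator of a sample of Poisson($n$) size, with cost at most $q/4$. We show that this is impossible for large $d$.

Let $\xi$ be standard normal in $\mathbb R^d$. Put $u_i(\xi)=\tau\langle g_i,\xi\rangle$, where $\tau^2=\delta^2/(8\log(8M))$. Then $P(\|u\|_\infty>\delta/2)\le1/4$. Let $\mathcal E$ be the event that $\|u\|_\infty\le\delta/2$ and the run on $h=u$ makes at most $q$ evaluations. By Markov's inequality, $P(\mathcal E)\ge1/2$.

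*Short runs cannot see the signal.* Fix $b\in\{-1,1\}^M$ and the generator's randomness. For $\xi\in\mathcal E$, let $S$ be the set of indices evaluated in the run on $u(\xi)$. Let $G_S$ be the matrix with rows $g_i$, $i\in S$, and set

$$T\xi=\xi-\zeta_S,\qquad\zeta_S=\frac\eta\tau\,G_S^{\top}(G_SG_S^{\top})^{-1}b_S.$$

The input $u(T\xi)+\eta b$ agrees with $u(\xi)$ on $S$, so the two runs are identical. In particular, $T\xi$ determines $S$. The map $T$ is therefore injective on $\mathcal E$, and being a piecewise translation, it preserves Lebesgue measure. The eigenvalue bound gives

$$|\zeta_S|^2\le\frac{2q\eta^2}{\tau^2},\qquad|\langle\xi,\zeta_S\rangle|\le\frac{q\eta\delta}{\tau^2},\qquad\|u(T\xi)\|_\infty\le\frac\delta2+\eta\sqrt{2q}\le\delta,$$

the last inequality holding for large $d$. The normal density at $T\xi$ is thus at least $e^{-\theta}$ times the density at $\xi$, where, by (5),

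$$\theta=\frac{2q\eta\delta}{\tau^2}=O\Big(\frac{d\eta}\delta\Big)=o\big(\eta\sqrt{nM}\big).$$

Averaging over the generator's randomness, we find for every $b$ and every possible output $y$ that

$$P\big(\|u\|_\infty\le\delta,\ \text{the output on }u+\eta b\text{ is }y\big)\ge e^{-\theta}\,P\big(\mathcal E,\ \text{the output on }u\text{ is }y\big).\tag{6}$$

*An exact sample does see it.* In an exact sample, the numbers of variates with the various indices $i$ are independent Poisson($n/M$) variables. A variate with index $i$ has sign $+$ with probability $1/2+2h_i/3$. Let $\rho$ be the largest odd integer not exceeding $n/(2M)$. Let $s_i(y)$ be the majority sign of the first $\rho$ variates with index $i$, or zero if there are fewer than $\rho$. For large $d$, the latter case has probability at most $1/2$.

The expected majority sign of $\rho$ coins with bias $p$ has derivative

$$2\rho\binom{\rho-1}{(\rho-1)/2}\big(p(1-p)\big)^{(\rho-1)/2}\ge c\sqrt\rho\qquad\text{for }\ |p-\tfrac12|\le\frac1{4\sqrt\rho}.$$

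By (5), all our biases lie in this range. Fix $u$ with $\|u\|_\infty\le\delta$, let $b$ be uniform on $\{-1,1\}^M$, and let $y$ be the output on $u+\eta b$. The pairs $(b_i,s_i)$ are independent, and $E\,b_is_i\ge c\eta\sqrt{n/M}$. Hence

$$E\prod_{i=1}^M\big(1-b_is_i(y)\big)\le\exp\big(-c\eta\sqrt{nM}\big).$$

For each fixed $y$, this product is nonnegative and has average one over $b$. Multiply (6) by it, average over $b$, and sum over $y$. The result is

$$\exp\big(-c\eta\sqrt{nM}\big)\ge e^{-\theta}P(\mathcal E)\ge\tfrac12e^{-\theta},$$

which is false for large $d$. So $C(n)\ge q/8$, which is of order $d/\log d$. Finally, $2\alpha+2-\beta=1/\gamma$, the function $C$ is nondecreasing, and $d$ runs through the powers of two. This gives the claim for all large $n$. ■

Part (i) and the end of §5 show that the exponent $2\gamma/(1+\gamma)$ in Theorem 3 is best possible for $\gamma<1/2$. Part (ii) shows that for $\alpha\le1/\sqrt2$ the squeeze method can be optimal, up to logarithms, even on a positive ball. For $\alpha>(1+\sqrt5)/2$, the largest correction to the denominator $2\alpha+1$ over all positive balls lies between $1/(2\alpha)$ and $1/(\alpha-1)$. We have not determined its exact value.

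## 8. Examples.

8.1. *Lipschitz functions.* For 1-Lipschitz functions from a metric space to $[0,1]$, a band is at most twice the distance to the nearest table point. Cone-shaped bumps give a matching lower bound up to height one. Hence $C(n)=o(n)$ exactly when the space is totally bounded. On $[0,1]$ the cost is $O(\sqrt n)$ for every base.

This order is optimal even for normalized Lipschitz densities with the uniform base, once the Lipschitz constant is large. Put most of the mass on $[0,1/2]$. Cut $[1/2,1]$ into $2k$ intervals, and place a triangle of mass $\asymp k^{-2}$ on every second one. Let the $i$th alternative move the $i$th triangle to the empty interval next to it. Lemma 2 with $k=\lceil\sqrt n\rceil$ gives $\Omega(\sqrt n)$.

8.2. *Order restrictions.* For monotone functions on a chain, the $k$ bands in the definition of $\varepsilon_k$ have total length at most $2$. On a partially ordered set whose antichains have at most $W$ elements, Dilworth's theorem then gives $\varepsilon_k\le2W/k$, and the cost is $O(\sqrt{Wn})$. If antichains can be arbitrarily large, then $\varepsilon_k=1$ and the cost is linear. It is also linear for unimodal functions on $[0,1]$ with unknown mode.

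Coordinatewise monotone functions on the square show the role of the supremum over bases. For Lebesgue measure a grid squeeze has sublinear cost, but no sublinear bound holds uniformly over measures on the antidiagonal. For a single fixed base, $\varepsilon_k\to0$ is sufficient and need not be necessary.

8.3. *Sobolev balls.* Consider a ball of $W^{s,p}([0,1]^d)$, where $s$ is an integer and $\alpha=s/d-1/p>0$. Scaled smooth bumps give $\varepsilon_k=\Omega(k^{-\alpha})$.

Conversely, let $\ell$ be the dimension of the polynomials of degree less than $s$. Among $k$ points, some $\ell+1$ lie in a cube of side $O(k^{-1/d})$. On that cube, every member of the ball is uniformly within $O(k^{-\alpha})$ of such a polynomial. Some linear combination of the $\ell+1$ point values, with largest coefficient one in absolute value, annihilates these polynomials. Applying it to the bump at the point with the largest coefficient shows that $\varepsilon_k=O(k^{-\alpha})$. Theorem 4 gives $C(n)\asymp n^{1/(1+s/d-1/p)}$.

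8.4. *Bounded spectrum.* Consider densities whose characteristic function vanishes outside $[-b,b]$ and whose $r$th absolute moment has a given bound, where $r\ge2$ is an integer. Devroye (1989, Theorem 2) shows that $f(x)=O((1+|x|)^{-r})$ uniformly over this class. Use a dominating curve proportional to $(1+|x|)^{-1-\delta}$, with $0<\delta<1$.

Given $k$ points, put $T=(k-1)/(4eb)$. If one of the points lies outside $[-T,T]$, its band has length $O(k^{-(r-1-\delta)})$. Otherwise, consider the difference of two densities that agree at $k-1$ of the points. By Bernstein's inequality and the Lagrange remainder formula, its size on $[-T,T]$ is

$$O\big((2bT)^{k-1}/(k-1)!\big)=O(2^{-k}).$$

Thus $\varepsilon_k=O(k^{-(r-1-\delta)})$, and Theorem 1 gives the cost $O(n^{1/(r-\delta)})$. The series method of Devroye (1989) has the bound $O(n^{1/(r-1)})$ for $r\ge3$. The universal squeeze method therefore matches or improves the order in $n$ in all three of the original examples.
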